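\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\avg}[1]{\left\langle#1\right\rangle}
\newcommand{\quNac}{\texttt{quNac}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\arccosh}{arccosh}
\newenvironment{proof}{\noindent{\bf Proof: }}{\hfill$\blacksquare$\medskip}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Optimality of action constrained quasi-Newton preconditioners\\ for changing linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The action constrained quasi-Newton method of Gower and Gondzio solves a sequence of positive definite systems by conjugate gradients, and uses each solve to update the preconditioner. Their quadratic termination theorem needs a fixed matrix and right-hand sides that are successive residuals. We extend it to arbitrary positive definite matrices and arbitrary right-hand sides, and show that the resulting iteration count is optimal. Suppose that consecutive matrices differ by at most $v$ in the logarithmic trace norm and that each system is solved to relative accuracy $\epsilon$. Up to additive logarithmic terms, the method then uses at most $\mu$ matrix-vector products per system on average, where
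\[ \frac{4\mu}{\pi}\int_0^{\epsilon^{1/\mu}}\frac{\arctan t}{t}\,dt=v. \]
No deterministic solver improves on $\mu$ by more than an additive logarithm, even if it is given all earlier matrices for free. No randomized solver improves on it by more than a constant factor. When change is measured in the Frobenius norm, the method is optimal among deterministic solvers up to a constant factor.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Newton and path following methods produce one linear system after another, with matrices that differ only a little. Gower and Gondzio~\cite{GG} proposed to solve each system by Preconditioned Conjugate Gradients (PCG), and to pass all the products computed on the way into the next preconditioner. They do this through a quasi-Newton action constrained (\quNac) update. Their guarantee is quadratic termination~\cite[Proposition 2.1 and Corollary 5.1]{GG}: on a strictly convex quadratic in $n$ variables, the PCG iterations of all the solves add up to at most $n$.

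The proof uses two features of that setting. The matrix never changes, and each right-hand side is the residual left by the previous solve. Together they make the directions from different solves conjugate. Without them an update can erase what earlier updates have learned, and the theorem gives no bound.

We remove both assumptions and bound the total work by how much the matrices change. We then prove matching lower bounds for all solvers that access the matrices through products.

\subsection{Background}

Consider the systems
\[ Q_kd_k=b_k,\qquad k=1,\ldots,T, \]
where $Q_k\in\R^{n\times n}$ is symmetric positive definite and $b_k\neq0$. Choose $H_0\succ0$ and put $Q_0:=H_0^{-1}$. For system $k$, the method runs $q_k\geq1$ iterations of PCG~\cite{HS} from the origin with preconditioner $H_{k-1}$, and stops at the latest when the residual vanishes. It collects the search directions in $\Sm_k\in\R^{n\times q_k}$ and applies the inverse \quNac{} update
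\begin{equation}\label{eq:update}
H_k=\mbox{proj}_k+(I-\mbox{proj}_kQ_k)H_{k-1}(I-Q_k\,\mbox{proj}_k),\qquad
\mbox{proj}_k:=\Sm_k(\Sm_k^TQ_k\Sm_k)^{-1}\Sm_k^T.
\end{equation}
The update reuses the products $Q_k\Sm_k$, so the total number of products is $N:=\sum_kq_k$. We work in exact arithmetic, and logarithms are natural.

Write $\norm{y}_Q^2=y^TQy$. The \emph{relative error} of $y$ for the system $Qd=b$ is $\norm{y-d}_Q/\norm{d}_Q$, and $y$ is an \emph{$\epsilon$-solution} if this is at most $\epsilon$. If $y_0=0,y_1,\ldots,y_{q_k}$ are the PCG iterates for system $k$, we record the relative size of the last step,
\[ \sigma_k:=\frac{\norm{y_{q_k}-y_{q_k-1}}_{Q_k}}{\norm{d_k}_{Q_k}}\in(0,1]. \]
Our bounds in terms of $\sigma_k$ hold for every stopping rule, including that of~\cite{GG}.

We measure change by
\[ D(A,B):=\sum_i\left|\log\lambda_i(A^{-1}B)\right|,\qquad V:=\sum_{k=1}^TD(Q_{k-1},Q_k). \]
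The function $D$ is a metric on positive definite matrices and is invariant under congruence~\cite[Chapter 6]{Bhatia}. We call $V$ the \emph{total variation}. Its first term is the error of the initial preconditioner. Finally, let
\begin{equation}\label{eq:mu}
F(\rho):=\frac4\pi\int_0^\rho\frac{\arctan t}{t}\,dt,\qquad\mbox{and define $\mu=\mu(v,L)$ by}\quad \mu F(e^{-L/\mu})=v,
\end{equation}
for $v,L>0$, with $\mu(0,L)=0$. The number $\mu(v,L)$ is within a factor of two of $L/\log(1+L/v)$.

Our results are the following.
\begin{enumerate}
\item[(i)] \emph{Termination.} For all matrices and right-hand sides,
\[ N\leq T+\sum_k\rank(Q_k-Q_{k-1}). \]
This is the limiting case of an inequality that also allows small changes of full rank (Proposition~\ref{prop:term}).
\item[(ii)] \emph{The variation bound.} Our main result (Proposition~\ref{prop:main}) is
\[ N\leq T+\mu\Big(V,\ \sum_k\log(2/\sigma_k)\Big). \]
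If $V\leq vT$ and the $Q_k$ have condition numbers at most $\kappa$, then $\epsilon$-solutions cost at most $\mu+O(\log(2+\mu)+\log\kappa)$ products on average, where $\mu=\mu(v,\log(1/\epsilon))$. The method does not need to know $v$.
\item[(iii)] \emph{Optimality.} Once $n\geq2\mu$, every deterministic solver needs $\mu-O(\log(2+\mu))$ products per system in the worst case. Every randomized solver needs a constant fraction of $\min\{n,\mu\}$, once this number is large (Section~\ref{sec:lower}).
\end{enumerate}

\subsection{Format of the paper}

Section~\ref{sec:prior} compares these results with earlier work. In Section~\ref{sec:term} we put a single solve into a normal form and prove the termination inequality. Section~\ref{sec:var} proves the variation bound and applies it to a residual stopping test. The lower bounds are in Section~\ref{sec:lower}, and Section~\ref{sec:conc} concludes. Two calculations with Wishart matrices are left to the Appendix.

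\subsection{Prior work and Connections}\label{sec:prior}

Formula~\eqref{eq:update} is also known as a block BFGS update~\cite{Schnabel}, a balancing preconditioner~\cite{Mandel} and a limited memory preconditioner~\cite{GST}. Gratton, Sartenaer and Tshimanga~\cite{GST} showed that it places eigenvalues at one while the others interlace the old spectrum, which is the block form of the update that we use below. Morales and Nocedal~\cite{MN} built preconditioners for sequences of systems from CG directions, and Krylov recycling~\cite{Parks} has the same aim. Diouane, G\"urol, Mouhtal and Orban~\cite{Diouane} recently studied the reuse of spectral information from a reference matrix on a perturbed one.

Convergence rates for quasi-Newton updates are now known for random sampling of a fixed matrix~\cite{GR}, for block BFGS minimization~\cite{GaoG}, and for classical BFGS~\cite{RN,JJM}. These results concern one matrix or one minimization run, and do not count the work for arbitrary sequences of systems.

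The closest results that we know are those of Dunagan and Harvey~\cite{DH} and Vladu~\cite{Vladu}. In the method of~\cite{DH}, each step reduces by a constant factor either the residual or a determinant that measures the quality of the preconditioner. Vladu~\cite[Lemma 8]{Vladu} showed that a change of matrix raises the logarithm of this determinant by at most $D(Q_{k-1},Q_k)/2$. With $L=\log(1/\epsilon)$, their argument gives $O(v+L)$ products per system, apart from terms that depend on conditioning. We take from them the idea of balancing a determinant against the change in the matrix. Our bound applies to the update of~\cite{GG}, is smaller by a factor of order $\log(L/v)$ when $v\ll L$, and has the optimal leading constant for every ratio $L/v$.

For a single system with a fixed preconditioner, superlinear bounds and bounds with outlying eigenvalues are classical~\cite{Winther,AL,Kaporin}. We use Greenbaum's formula for the worst CG error on a given spectrum~\cite{Greenbaum}. Integrating Green functions over a family of intervals, as in Lemma~\ref{lem:sharp}, is a device of Buyarov and Rakhmanov~\cite{BR} that Beckermann and Kuijlaars~\cite{BK} applied to CG. The ratio of determinants in Section~\ref{sec:term} is in the spirit of the sum rules for Jacobi matrices~\cite{KS}.

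Lower bounds for one system in terms of its condition number are known for deterministic~\cite{NY} and randomized solvers~\cite{BHSW,DEM}. We use the resisting oracle of Nemirovski and Yudin~\cite{NY} and the hidden Wishart matrix of Braverman, Hazan, Simchowitz and Woodworth~\cite{BHSW}.

\section{Termination for changing systems}\label{sec:term}

\subsection{One solve and one update}

Drop the index $k$, and let $H_+$ be the update of $H$ after $q$ iterations on $Qd=b$. Both PCG and~\eqref{eq:update} commute with the change of variables $y\mapsto Q^{1/2}y$, which replaces $(Q,H,b)$ by $(I,Q^{1/2}HQ^{1/2},Q^{-1/2}b)$. When studying one solve we may therefore take $Q=I$.

The iterate $y_j$ is then the orthogonal projection of $b$ onto
\[ \K_j:=\spn\{Hb,\ldots,H^jb\}, \]
and the first $j$ steps form an orthogonal basis of $\K_j$. Let $u_j$ be the unit vector along $y_j-y_{j-1}$ for $j\leq q$, and complete these vectors to an orthonormal basis of $\R^n$. Since $H\K_j\subset\K_{j+1}$, in this basis
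\begin{equation}\label{eq:normal}
H=\begin{pmatrix}H_{11}&e_qw^T\\ we_q^T&H_{22}\end{pmatrix},\qquad
H_+=\begin{pmatrix}I&0\\0&H_{22}\end{pmatrix},
\end{equation}
where $H_{11}$ is tridiagonal of order $q$. Moreover $Hb$ is a multiple of $u_1$, and $u_q^Tb=\sigma\norm{b}$. Empty matrices have determinant one.

\subsection{The termination inequality}

Let $\delta_1\geq\cdots\geq\delta_{nT}$ be the numbers $|1-\lambda_i(Q_k^{-1}Q_{k-1})|$, for $i\leq n$ and $k\leq T$, in decreasing order.

\begin{proposition}[Termination Inequality]\label{prop:term}
For all right-hand sides, all stopping rules and every $\tau\in(0,1)$,
\begin{equation}\label{eq:term}
\prod_{k=1}^T\sigma_k\leq\tau^{N-T}\prod_{i=1}^{nT}\Big(1+\frac{\delta_i}{\tau}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Write $\tau=\sin\vartheta$ with $0<\vartheta<\pi/2$, and let $z=e^{\mathrm{i}\vartheta}\cos\vartheta$. For real $t$,
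\begin{equation}\label{eq:z}
|1-zt|^2=\tau^2+(t-1)^2\cos^2\vartheta,\qquad |1-zt|\geq|\mbox{Im}(zt)|=\tau|zt|.
\end{equation}
Define $\Delta(H,Q):=|\det(I-z(HQ)^{-1})|$, which is invariant under changes of variables. By~\eqref{eq:z} we have $\Delta(H,Q)\geq\tau^n$, with equality when $H=Q^{-1}$.

First consider one solve, in the form~\eqref{eq:normal}. Deleting the first row and the $q$th column of $H-zI$ leaves a block triangular matrix. Its determinant is $\det(H_{22}-zI)$ times the product of the subdiagonal entries of $H_{11}$. By Cramer's rule, $u_q^T(H-zI)^{-1}Hb$ equals $\det(H_{22}-zI)/\det(H-zI)$ times a constant that does not depend on $z$. Evaluating this rational identity at the origin identifies the constant, and gives
\[ u_q^T(I-zH^{-1})^{-1}b=\sigma\norm{b}\,\frac{\det(I-zH_{22}^{-1})}{\det(I-zH^{-1})}. \]
The left side has modulus at most $\norm{b}/\tau$ by~\eqref{eq:z}. Since $|1-z|=\tau$, we also have $\Delta(H_+,I)=\tau^q|\det(I-zH_{22}^{-1})|$. Hence
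\begin{equation}\label{eq:solve}
\sigma_k\,\Delta(H_k,Q_k)\leq\tau^{q_k-1}\Delta(H_{k-1},Q_k).
\end{equation}

Next consider the change of matrix, in variables where $Q_{k-1}=I$. With $B=H_{k-1}^{-1}$ and $Z=zB(I-zB)^{-1}$,
\[ I-zQ_k^{-1}B=\big(I+(I-Q_k^{-1})Z\big)(I-zB). \]
The matrix $Z$ is normal, and $\norm{Z}\leq1/\tau$ by~\eqref{eq:z}. Weyl's inequality $|\det(I+X)|\leq\prod_i(1+s_i(X))$, where the $s_i$ are singular values, gives
\begin{equation}\label{eq:change}
\Delta(H_{k-1},Q_k)\leq\Delta(H_{k-1},Q_{k-1})\prod_{i=1}^n\Big(1+\frac{|1-\lambda_i(Q_k^{-1}Q_{k-1})|}{\tau}\Big).
\end{equation}
Multiply~\eqref{eq:solve} and~\eqref{eq:change} over $k$, and use $\Delta(H_0,Q_0)=\tau^n\leq\Delta(H_T,Q_T)$.
\end{proof}

\begin{corollary}[Finite and Approximate Termination]\label{cor:term}
We have $N\leq T+\sum_k\rank(Q_k-Q_{k-1})$. Furthermore, for every integer $R$ with $0\leq R<N-T$,
\[ \prod_{k=1}^T\sigma_k\leq\left(\frac{e\sum_{i>R}\delta_i}{N-T-R}\right)^{N-T-R}\prod_{i\leq R}(1+\delta_i). \]
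\end{corollary}

\begin{proof}
Let $t=\sum_{i>R}\delta_i$. The right side of~\eqref{eq:term} is at most $\tau^{N-T-R}e^{t/\tau}\prod_{i\leq R}(1+\delta_i)$. If $t=0$, letting $\tau\to0$ contradicts $\sigma_k>0$. So at least $N-T$ of the $\delta_i$ are nonzero, which is the first claim. For the second, take $\tau=t/(N-T-R)$ if this is less than one. Otherwise the claim follows from $\sigma_k\leq1$.
\end{proof}

For a constant matrix, any $T$ right-hand sides therefore cost at most $n+T$ products, however the solves are truncated. The setting of~\cite{GG} is the case $T=1$. Indeed, suppose that the matrix is kept and that the next right-hand side is the residual $b-y_q\neq0$. By~\eqref{eq:normal}, $H_+(b-y_q)$ is a multiple of $(0,w)$, so the new Krylov spaces are $\K_{q+j}\cap\K_q^\perp$. The two solves and their updates then coincide with one longer solve and its update, as in~\cite[Lemma 4.1]{GG}. Merging all the solves gives $N\leq\min\{n,\,1+\rank(Q_1-Q_0)\}$, which is quadratic termination.

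\section{The variation bound}\label{sec:var}

The argument has two parts. An update moves the preconditioner towards its target by an amount given by certain Ritz values, and a long solve forces these Ritz values away from one.

\subsection{A replacement for the hereditary property}

The first part holds for any sampling matrix and needs no conjugacy.

\begin{proposition}[Distance Decrease]\label{prop:dist}
Let $H,Q\succ0$, let $\Sm\in\R^{n\times q}$ have full column rank, and let $H_+$ be given by~\eqref{eq:update}. Then
\[ D(H_+^{-1},Q)+D(\Sm^TH^{-1}\Sm,\ \Sm^TQ\Sm)\leq D(H^{-1},Q). \]
\end{proposition}

\begin{proof}
By invariance we may take $Q=I$ and let $\Sm$ consist of the first $q$ coordinate vectors. Partition $B=H^{-1}$ accordingly, and let $C=B_{22}-B_{21}B_{11}^{-1}B_{12}=H_{22}^{-1}$. Then $H_+^{-1}=I\oplus C$, so we must show that $D(B_{11},I)+D(C,I)\leq D(B,I)$.

Put $\Lambda(B):=\sum_i\max\{0,\log\lambda_i(B)\}$. We have $D(B,I)=2\Lambda(B)-\log\det B$ and $\det B=\det B_{11}\det C$. It is thus enough to prove $\Lambda(B_{11})+\Lambda(C)\leq\Lambda(B)$.

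By Cauchy interlacing, $\Lambda(B)$ is the maximum of $\log\det(U^TBU)$ over all matrices $U$ with any number of orthonormal columns. Let $U_1$ and $U_2$ be maximizers for $B_{11}$ and $C$, and let $U=U_1\oplus U_2$. For every $y$,
\[ \min_x\begin{pmatrix}U_1x\\U_2y\end{pmatrix}^TB\begin{pmatrix}U_1x\\U_2y\end{pmatrix}\geq y^TU_2^TCU_2y, \]
because the right side is the minimum when the first block is unrestricted. So the Schur complement of $U_1^TB_{11}U_1$ in $U^TBU$ dominates $U_2^TCU_2$. Hence $\det(U^TBU)\geq\det(U_1^TB_{11}U_1)\det(U_2^TCU_2)$, as required.
\end{proof}

For a solve in the form~\eqref{eq:normal}, we call $\Theta:=((H^{-1})_{11})^{-1}$ its \emph{Ritz matrix}. Proposition~\ref{prop:dist} and the triangle inequality give
\[ D(H_k^{-1},Q_k)+D(\Theta_k,I)\leq D(H_{k-1}^{-1},Q_{k-1})+D(Q_{k-1},Q_k). \]
Summing over $k$,
\begin{equation}\label{eq:budget}
\sum_{k=1}^TD(\Theta_k,I)\leq V.
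\end{equation}

\subsection{The Ritz values of a long solve}

Let $\Theta$ be any positive definite matrix with simple eigenvalues $\theta_1<\cdots<\theta_q$. Let $P$ be the polynomial of degree $q-1$ with $P(\theta_j)=(-1)^{j-1}$, and let $\ell_j$ be the Lagrange polynomials of these nodes. As $\ell_j(0)$ has sign $(-1)^{j-1}$, we may define
\begin{equation}\label{eq:omega}
\omega(\Theta):=\frac1{P(0)}=\Big(\sum_j|\ell_j(0)|\Big)^{-1}\in(0,1].
\end{equation}
This is Greenbaum's expression~\cite{Greenbaum} for the worst relative error after $q-1$ CG iterations on $\Theta$.

\begin{lemma}\label{lem:ritz}
The Ritz matrix of a solve has simple eigenvalues, and $\sigma\leq\omega(\Theta)$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\K_q$. On $\K_q$ the matrix $\Theta^{-1}$ acts as $\Pi H^{-1}$. It maps $Hb$ to $y_q$, and $H^ib$ to $H^{i-1}b$ for $2\leq i\leq q$. Hence $H^ib=\Theta^iy_q$ for $1\leq i\leq q$. So $\Theta$ has a cyclic vector, and its eigenvalues are simple.

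It also follows that $y_q-P(\Theta)y_q/P(0)$ lies in $\K_{q-1}$. The point of $\K_{q-1}$ closest to $y_q$ is $y_{q-1}$, so
\[ \norm{y_q-y_{q-1}}\leq\norm{P(\Theta)y_q}/P(0)=\omega(\Theta)\norm{y_q}\leq\omega(\Theta)\norm{b}. \]
\end{proof}

For $m\geq0$ and $L>0$ define
\begin{equation}\label{eq:Phi}
\Phi(m,L):=\frac4\pi\int_0^1\frac{\big(m\log(1/t)-L\big)_+}{1+t^2}\,dt .
\end{equation}
This function is positively homogeneous and subadditive in $(m,L)$. It increases strictly from $0$ to $\infty$ in $m$, and is nonincreasing in $L$. Integration by parts gives $\Phi(m,L)=mF(e^{-L/m})$ for $m>0$. Thus $\mu(v,L)$ is the unique solution of $\Phi(\mu,L)=v$. It is positively homogeneous, and nondecreasing in both arguments.

\begin{lemma}[Spread of the Ritz Values]\label{lem:sharp}
If $\Theta\succ0$ has order $q$ and simple eigenvalues, then
\[ D(\Theta,I)\geq\Phi\big(q-1,\ \log(2/\omega(\Theta))\big). \]
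\end{lemma}

\begin{proof}
Let $m=q-1$ and $L=\log(2P(0))$. The case $m=0$ is trivial. Write $\avg{\cdot}_\alpha$ for the mean over $\alpha\in(0,\pi)$. We use the classical formula
\begin{equation}\label{eq:green}
\avg{\log|u-\cos\alpha|}_\alpha=\gamma(u)-\log2,\qquad\gamma(u):=\arccosh\max\{1,|u|\},\qquad u\in\R.
\end{equation}

For each $\alpha$, the polynomial $P-\cos\alpha$ has exactly one root $\xi_j=\xi_j(\alpha)$ in each of the $m$ intervals $(\theta_j,\theta_{j+1})$. Assign $\xi_j$ to $\theta_j$ if $\xi_j<1$, and to $\theta_{j+1}$ otherwise. No node is used twice, so
\begin{equation}\label{eq:interlace}
\sum_{j=1}^m|\log\xi_j|\leq D(\Theta,I).
\end{equation}
Moreover $\prod_j(1-x/\xi_j)=(P(x)-\cos\alpha)/(P(0)-\cos\alpha)$. By~\eqref{eq:green}, for every real $x$,
\begin{equation}\label{eq:pot}
\sum_{j=1}^m\avg{\log|1-x/\xi_j|}_\alpha=\gamma(P(x))-\gamma(P(0))\geq-L.
\end{equation}

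Fix $\psi\in(0,\pi/2)$, and for $\xi>0$ put
\[ u_\psi(\xi):=\frac{1-\xi^{-1}\cos^2\psi}{\sin\psi},\qquad g_\psi(\xi):=\gamma(u_\psi(\xi))\geq0. \]
With $x=\cos^2\psi/(1-\sin\psi\cos\beta)$ we have
\[ 1-\frac x\xi=\frac{u_\psi(\xi)-\cos\beta}{1/\sin\psi-\cos\beta},\qquad\mbox{so}\qquad
\avg{\log|1-x/\xi|}_\beta=g_\psi(\xi)-\log\cot\frac\psi2 . \]
Insert this $x$ in~\eqref{eq:pot} and average over $\beta$. The integrands are bounded above, so the two means may be exchanged. Since $g_\psi\geq0$, we obtain
\begin{equation}\label{eq:eachpsi}
\sum_{j=1}^m\avg{g_\psi(\xi_j)}_\alpha\geq\Big(m\log\cot\frac\psi2-L\Big)_+ .
\end{equation}

It remains to integrate over $\psi$. A direct calculation gives
\[ u_\psi(\xi)^2-1=\frac{\cos^2\psi\,\big((\xi-1)^2-\sin^2\psi\big)}{\xi^2\sin^2\psi},\qquad u_\psi'(\xi)=\frac{\cos^2\psi}{\xi^2\sin\psi}. \]
Thus $g_\psi$ vanishes for $|\xi-1|\leq\sin\psi$, and elsewhere
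\[ |g_\psi'(\xi)|=\frac{\cos\psi}{\xi\sqrt{(\xi-1)^2-\sin^2\psi}}. \]
For $\xi\neq1$, the substitution $s=\sin\psi$ yields
\[ \int_0^{\pi/2}|g'_\psi(\xi)|\,d\psi\leq\frac1\xi\int_0^{|\xi-1|}\frac{ds}{\sqrt{(\xi-1)^2-s^2}}=\frac{\pi}{2\xi}. \]
Integrating from $1$ to $\xi$ shows that $\frac2\pi\int_0^{\pi/2}g_\psi(\xi)\,d\psi\leq|\log\xi|$. Together with~\eqref{eq:interlace} and~\eqref{eq:eachpsi}, this gives
\[ D(\Theta,I)\geq\frac2\pi\int_0^{\pi/2}\Big(m\log\cot\frac\psi2-L\Big)_+d\psi=\Phi(m,L), \]
where the last step is the substitution $t=\tan(\psi/2)$.
\end{proof}

\subsection{The total number of products}

We can now prove the main result.

\begin{proposition}[Variation Bound]\label{prop:main}
For all positive definite $H_0,Q_1,\ldots,Q_T$, all right-hand sides and all stopping rules,
\[ \boxed{\ N\leq T+\mu\Big(V,\ \sum_{k=1}^T\log\frac2{\sigma_k}\Big).\ } \]
\end{proposition}

\begin{proof}
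By subadditivity of $\Phi$, Lemmas~\ref{lem:ritz} and~\ref{lem:sharp}, and~\eqref{eq:budget},
\[ \Phi\Big(N-T,\ \sum_k\log\frac2{\sigma_k}\Big)\leq\sum_k\Phi\Big(q_k-1,\ \log\frac2{\sigma_k}\Big)\leq\sum_kD(\Theta_k,I)\leq V. \]
The claim follows because $\Phi$ is strictly increasing in its first argument.
\end{proof}

To see the size of $\mu$, note that $F$ is concave, $F'(0)=4/\pi$ and $F(1)=4G/\pi>1$, where $G=0.9159\ldots$ is Catalan's constant. Therefore
\begin{equation}\label{eq:F}
\rho\leq F(\rho)\leq4\rho/\pi\qquad\mbox{for }0\leq\rho\leq1 .
\end{equation}
So $t=L/\mu$ satisfies $L/v\leq te^t\leq4L/(\pi v)$. As $e^t-1\leq te^t\leq e^{2t}-1$, it follows that
\[ \frac\pi4\,\frac{L}{\log(1+L/v)}\leq\mu(v,L)\leq\frac{2L}{\log(1+L/v)}. \]
When $L/v\to\infty$ we have $\mu\sim L/\log(L/v)$. When $L/v\to0$ we have $\mu\sim\pi v/(4G)\approx0.857\,v$.

To guarantee a given accuracy we need a stopping test. We use the residual test of~\cite{GG}, with the tolerance divided by the iteration number. The division ensures that the last step is not negligible.

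\begin{corollary}[Cost of $\epsilon$-solutions]\label{cor:eps}
Let $0<\epsilon\leq1/2$ and $L=\log(1/\epsilon)$. Suppose that $V\leq vT$ with $v>0$, and that $Q_1,\ldots,Q_T$ have condition numbers at most $\kappa$. Stop each solve at the first $j\geq1$ with
\[ \norm{b_k-Q_ky_j}\leq\frac{\epsilon}{j\sqrt\kappa}\,\norm{b_k}. \]
Then every output is an $\epsilon$-solution, and
\[ N/T\leq a+2\log(4a),\qquad\mbox{where }a:=\mu(v,L)+1+\log(2\kappa). \]
\end{corollary}

\begin{proof}
The relative error is at most $\sqrt\kappa$ times the relative residual, which proves the first claim. Let $\eta=\epsilon/\sqrt\kappa$. If a solve takes $q\geq2$ iterations, the test fails at $q-1$ and holds at $q$, so
\[ \norm{Q_k(y_q-y_{q-1})}\geq\Big(\frac\eta{q-1}-\frac\eta q\Big)\norm{b_k}\geq\frac{\eta}{q^2}\norm{b_k}. \]
The final bound also holds for $q=1$, since $1-\eta\geq\eta$. Hence $\sigma_k\geq\epsilon/(\kappa q_k^2)$. With $\bar q=N/T$, Proposition~\ref{prop:main} and concavity of the logarithm give
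\[ \bar q\leq1+\mu\big(v,\ L+\log(2\kappa\bar q^{\,2})\big). \]

We claim that $\mu(v,L+h)\leq\mu(v,L)+h$ for $h\geq0$. Let $m=\mu(v,L)$ and $\rho=e^{-L/m}$. Restricting the integral in~\eqref{eq:Phi} to $(0,\rho)$,
\[ \Phi(m+h,L+h)\geq v+\frac{4h}\pi\int_0^\rho\frac{\log(1/t)-1}{1+t^2}\,dt. \]
The last integrand changes sign once, from positive to negative, and its integral over $(0,1)$ is $G-\pi/4>0$. So the right side is at least $v$, which proves the claim.

Thus $\bar q\leq a+2\log\bar q$. Since $\log\bar q\leq\bar q/e$, this implies $\bar q\leq4a$, and the result follows.
\end{proof}

These bounds apply to Newton systems with any choice of step lengths. If $\nabla^2f\succeq\lambda I\succ0$ and $\nabla^2f$ is $M$-Lipschitz, then $D(\nabla^2f(x),\nabla^2f(x'))\leq nM\norm{x-x'}/\lambda$. Apart from its first term, $V$ is then bounded by a multiple of the length of the path of iterates.

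\section{Lower bounds}\label{sec:lower}

A \emph{solver} receives the systems one at a time. Given $b_k$, it asks for products $Q_kx$ with vectors $x$ of its choice, and returns an answer before it receives the next system. Its memory and its other computations are unrestricted. In Sections~\ref{sec:det} and~\ref{sec:rand} it is also told the whole of $Q_k$ after answering system $k$.

Throughout this section $Q_0=I$, $v>0$, $0<\epsilon\leq1/2$, $L=\log(1/\epsilon)$ and $\mu=\mu(v,L)$.

\subsection{Deterministic solvers}\label{sec:det}

The next Lemma is the resisting oracle of~\cite{NY} for a prescribed spectrum.

\begin{lemma}[Hiding a Spectrum]\label{lem:hide}
Let $\Theta\succ0$ have order $q$ and simple eigenvalues. There is a tridiagonal matrix $J$, orthogonally similar to $\Theta$, with the following property. For every deterministic solver and every subspace of dimension $2q$, there is $U=[u_1,\ldots,u_q]$ with orthonormal columns in that subspace such that, on the system
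\[ Ad=u_1,\qquad A:=I+U(J-I)U^T, \]
the solver asks for at least $q-1$ products or has relative error at least $\omega(\Theta)$.
\end{lemma}

\begin{proof}
We may assume $q\geq2$. Put $\omega=\omega(\Theta)$ and $w_j=\omega|\ell_j(0)|$. These weights are positive and sum to one by~\eqref{eq:omega}. If $\varphi$ is a polynomial of degree at most $q-1$ with $\varphi(0)=1$, then $1=\sum_j\ell_j(0)\varphi(\theta_j)$, and the Cauchy--Schwarz inequality gives $\sum_jw_j\varphi(\theta_j)^2\geq\omega^2$.

Let $J$ be the Lanczos tridiagonalization of $\Theta$, started from the vector with coordinates $\sqrt{\theta_jw_j}$ in an orthonormal eigenbasis. For the system $Jd=e_1$, any vector in $\spn\{e_1,\ldots,e_{q-1}\}$ has error $\varphi(J)d$ for such a $\varphi$. Its squared relative error is $\sum_jw_j\varphi(\theta_j)^2\geq\omega^2$.

Choose the unit vector $u_1$ arbitrarily. When the $i$th query $x_i$ arrives, with $i\leq q-2$, choose $u_{i+1}$ orthogonal to $u_1,\ldots,u_i$ and $x_1,\ldots,x_i$. All later columns will also be orthogonal to $x_i$. As $J$ is tridiagonal, $Ax_i$ is already determined, and we return it. If the solver asks for a $(q-1)$th product, complete $U$ subject to these constraints and answer truthfully from then on.

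If instead it returns $y$ earlier, choose the remaining columns orthogonal to $y$ as well. Each column is subject to at most $2q-2$ constraints, so these choices are possible. Then $U^Ty\in\spn\{e_1,\ldots,e_{q-1}\}$, and
\[ \norm{y-A^{-1}u_1}_A\geq\norm{U^Ty-J^{-1}e_1}_J\geq\omega\norm{J^{-1}e_1}_J=\omega\norm{A^{-1}u_1}_A . \]
\end{proof}

We first apply the Lemma to the Ritz matrices of an actual run. Whatever the \quNac{} method spends, any deterministic solver can be forced to spend the same, less one product per system.

\begin{proposition}[Optimality to Within One Product]\label{prop:one}
Take any run of the method, with iteration counts $q_k$, last steps $\sigma_k$ and total variation $V$. For every deterministic solver in dimension at least $2\max_kq_k$, there is a sequence of $T$ systems with total variation at most $V$ such that, for every $k$, the solver asks for at least $q_k-1$ products on system $k$ or has relative error at least $\sigma_k$.
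\end{proposition}

\begin{proof}
Start from $Q'_0=I$. Once the systems up to $Q'_{k-1}$ are fixed, change variables so that $Q'_{k-1}=I$, and obtain system $k$ from Lemma~\ref{lem:hide} with $\Theta=\Theta_k$. Then $D(Q'_{k-1},Q'_k)=D(\Theta_k,I)$. The claim follows from~\eqref{eq:budget} and Lemma~\ref{lem:ritz}.
\end{proof}

To show that the function $\mu$ is sharp we use Chebyshev nodes. For an integer $m\geq1$ let $\rho=e^{-L/m}$ and $r=2\rho/(1+\rho^2)$, and let $\Theta^{(m)}$ be the diagonal matrix with entries
\[ \theta_j=1-r\cos(j\pi/m),\qquad j=0,\ldots,m. \]
Here $P(x)$ is the Chebyshev polynomial of degree $m$ evaluated at $(1-x)/r$. Hence
\begin{equation}\label{eq:cheb}
\omega(\Theta^{(m)})=\frac2{\rho^m+\rho^{-m}}>\epsilon,\qquad
\frac{1+r}{1-r}=\Big(\frac{1+\rho}{1-\rho}\Big)^2\leq\Big(1+\frac{2m}L\Big)^2 .
\end{equation}

\begin{proposition}[Sharpness of $\mu$]\label{prop:det}
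Let $m=\lfloor\mu-4-2\log(1+\mu/L)\rfloor$, and suppose that $m\geq1$ and $n\geq2(m+1)$. For every deterministic solver there is a sequence with $D(Q_{k-1},Q_k)\leq v$ for all $k$ such that, on each system, the solver asks for at least $m$ products or fails to return an $\epsilon$-solution. If $n\geq2T(m+1)$, the condition numbers can be kept at most $(1+2\mu/L)^2$.
\end{proposition}

\begin{proof}
The function $h(\alpha)=|\log(1-r\cos\alpha)|$ decreases on $[0,\pi/2]$ and increases on $[\pi/2,\pi]$. Its mean is
\[ \frac1\pi\int_0^{\pi/2}\log\frac{1+r\cos\alpha}{1-r\cos\alpha}\,d\alpha
=\frac4\pi\int_0^{\pi/2}\sum_{j\ \mathrm{odd}}\frac{\rho^j\cos j\alpha}{j}\,d\alpha
=\frac4\pi\sum_{i\geq0}\frac{(-1)^i\rho^{2i+1}}{(2i+1)^2}=F(\rho). \]
Bound $h$ at each interior node $j\pi/m$ by its mean over the adjacent grid interval, taking the left one if $j\leq m/2$ and the right one otherwise. These intervals are distinct. Adding the two end nodes,
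\[ D(\Theta^{(m)},I)\leq mF(\rho)+2\log\frac{1+\rho}{1-\rho}. \]
Comparing power series, and using $1/(1-\rho)\leq1+m/L$ and~\eqref{eq:F},
\[ 2\log\frac{1+\rho}{1-\rho}\leq\rho\Big(4+2\log\frac1{1-\rho}\Big)\leq F(\rho)\big(4+2\log(1+\mu/L)\big). \]
Therefore $D(\Theta^{(m)},I)\leq\mu F(\rho)\leq\mu F(e^{-L/\mu})=v$.

Now repeat the construction of Proposition~\ref{prop:one} with $\Theta^{(m)}$ at every step, and use~\eqref{eq:cheb}. If $n\geq2T(m+1)$, place each $U$ in a fresh block of coordinates. Every $Q_k$ then has its spectrum in $[1-r,1+r]$.
\end{proof}

Corollary~\ref{cor:eps} and Proposition~\ref{prop:det} determine the deterministic complexity of the problem. Consider sequences with steps at most $v$ and condition numbers at most $\kappa$, where $\kappa\geq(1+2\mu/L)^2$ and $n\geq2T\mu$. The optimal worst-case number of products per system is
\[ \mu+O\big(\log(2+\mu)+\log\kappa\big), \]
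and the \quNac{} method achieves this count.

\subsection{Randomized solvers}\label{sec:rand}

\begin{proposition}[Randomized Lower Bound]\label{prop:rand}
Consider the sequences with $D(Q_{k-1},Q_k)\leq v$ and condition numbers at most $e^{v/2}$. Suppose that on every such sequence, and for each $k$, a randomized solver returns an $\epsilon$-solution of system $k$ with probability at least $2/3$. Then on some such sequence its expected number of products is at least
\[ \frac{2T}5\left\lfloor\frac{\min\{n,\mu\}}{10400}\right\rfloor . \]
\end{proposition}

\begin{proof}
Let $s=\lfloor\min\{n,\mu\}/80\rfloor$, $h=\lfloor s/130\rfloor$ and $\nu=\lceil se^{2L/\mu}\rceil+2$. We may assume $h\geq1$. Let $\nu A_1,\ldots,\nu A_T$ be independent Wishart matrices of order $s$ with $\nu$ degrees of freedom. Put $b_k=e_1$. Put $Q_k=A_k\oplus I$ if $D(A_k,I)\leq v/2$, and $Q_k=I$ otherwise. Every sequence obtained in this way is in the class.

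By Lemma~\ref{lem:wishart}(a) in the Appendix and~\eqref{eq:F}, $\E D(A_k,I)\leq4se^{-L/\mu}\leq v/20$. So $A_k$ is replaced with probability at most $1/10$.

For $j<h$ we have $s-j-4\geq s/2$, and therefore
\[ \log\frac{\nu-j}{s-j-4}\leq\log\Big(1+\frac{2(\nu-s+4)}s\Big)\leq2\log\frac{\nu+4}s\leq\frac{4L}\mu+\frac{14}s . \]
Condition on the earlier matrices and on the solver's random bits. By Lemma~\ref{lem:wishart}(b), the probability that the solver, run on $A_k\oplus I$, returns an $\epsilon$-solution with fewer than $h$ products is at most
\[ h\Big(\frac2\mu+\frac7{sL}\Big)\leq\frac{13h}s\leq\frac1{10}. \]
So on system $k$ it asks for at least $h$ products with probability at least $2/3-1/5>2/5$. Summing over $k$ gives the bound on average over the random sequence, and hence for some sequence.
\end{proof}

On the same class the \quNac{} method uses $O(1+\min\{n,\mu\})$ products per system. This follows from Corollary~\ref{cor:eps}, because $v\leq4\mu/\pi$ and $q_k\leq n$.

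\subsection{The Frobenius norm and other Schatten norms}

For $1\leq p<\infty$ let $D_p(A,B):=(\sum_i|\log\lambda_i(A^{-1}B)|^p)^{1/p}$. If $D_p(Q_{k-1},Q_k)\leq\delta$ for all $k$, then by H\"older's inequality Corollary~\ref{cor:eps} applies with $v=n^{1-1/p}\delta$. We show that this loses only a constant factor. Here the solver is not told the earlier matrices. Positive constants that depend only on $p$ are written $c_p$ and $C_p$.

\begin{proposition}[Schatten Norms]\label{prop:schatten}
Let $v=n^{1-1/p}\delta$ and $m=\lfloor\min\{\mu,n/8\}\rfloor\geq1$, and let $T\geq C_pn/m$. Suppose that a deterministic solver returns $\epsilon$-solutions on all sequences with $D_p(Q_{k-1},Q_k)\leq\delta$ and condition numbers at most $(1+2m/L)^2$. Then on some such sequence it asks for at least $c_pmT$ products.
\end{proposition}

\begin{proof}
We first show that $D_p(\Theta^{(m)},I)\leq C_pm^{1/p}\rho$. If $\rho\leq1/2$, then $r\leq\min\{2\rho,4/5\}$ and each $|\log\theta_j|$ is $O(\rho)$. If $\rho>1/2$, we use $(j/m)^2\leq\theta_j\leq2$ for $j\geq1$, and $\theta_0\geq(4m)^{-2}$ from~\eqref{eq:cheb}. These give $\sum_j|\log\theta_j|^p\leq C_pm$.

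Let $J$ be the matrix of Lemma~\ref{lem:hide} for $\Theta^{(m)}$, let $K=\lfloor n/(4m)\rfloor$, and let
\[ A=I+\sum_{l=1}^KU_l(J-I)U_l^T, \]
where $[U_1,\ldots,U_K]$ has orthonormal columns that are still to be chosen. Since $m\rho\leq\Phi(m,L)\leq v$, we have $D_p(A,I)\leq C_pn^{1/p}\rho\leq C_pn\delta/m$. Put $K'=\lceil D_p(A,I)/\delta\rceil$, which does not depend on the $U_l$.

A \emph{cycle} has three parts. The first consists of the matrices $A^{i/K'}$ for $i=1,\ldots,K'$. The second consists of $K$ systems with matrix $A$, whose right-hand sides are the first columns of $U_1,\ldots,U_K$. The third consists of the matrices $A^{1-i/K'}$ for $i=1,\ldots,K'$. The right-hand sides in the first and third parts are $e_1$. A cycle satisfies the constraints of the class, ends at $I$, and has length at most $C_pn/m$.

During the first part we answer each query $x$ by $x$. During the second we build $U_l$ on the $l$th system as in Lemma~\ref{lem:hide}, and choose each new column orthogonal also to all earlier queries and columns of the cycle. All answers are then consistent with the final $A$. If the number of queries in the cycle reaches $Km$, we choose all remaining columns at once, subject to the same constraints. There is always room, because $K(m+1)+Km+1\leq n$.

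Until $Km$ queries have been made, \eqref{eq:cheb} and the Lemma force at least $m$ queries on each of the $K$ systems. So every cycle costs at least $Km\geq n/8$ products. Repeat the cycle as often as possible, and fill the rest of the sequence with identity matrices.
\end{proof}

For $p=2$, fixed $\delta$ and $\epsilon$, and condition numbers at most $n^2$, the optimal deterministic cost on long sequences is therefore $\Theta(\sqrt n)$ products per system. This is the cost per unit of Frobenius change that underlies Vladu's interior point method~\cite{Vladu}. For arbitrary right-hand sides, no deterministic solver can reduce its order.

\section{Conclusion}\label{sec:conc}

Quadratic termination of the \quNac{} preconditioner is a special case of an inequality that holds for every sequence of positive definite systems. The total number of PCG iterations is also controlled by the total variation of the matrices, through the function $\mu$ in~\eqref{eq:mu}. Up to additive logarithms, this function is the worst-case complexity of the problem for deterministic solvers. In that sense the products that PCG has already computed are worth as much as complete knowledge of the earlier matrices.

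Our analysis covers the full memory update in exact arithmetic, and counts products only. It leaves open the limited memory variant of~\cite{GG}, the sharp constant for randomized solvers, and whether the term $\log\kappa$ that comes from the stopping test is necessary.

\begin{thebibliography}{99}

\bibitem{AL} O.~Axelsson and G.~Lindskog, \emph{On the rate of convergence of the preconditioned conjugate gradient method}, Numer. Math., 48 (1986).

\bibitem{BK} B.~Beckermann and A.~B.~J. Kuijlaars, \emph{Superlinear convergence of conjugate gradients}, SIAM J. Numer. Anal., 39 (2001).

\bibitem{Bhatia} R.~Bhatia, \emph{Positive Definite Matrices}, Princeton University Press, 2007.

\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz and B.~Woodworth, \emph{The gradient complexity of linear regression}, COLT, 2020.

\bibitem{BR} V.~S. Buyarov and E.~A. Rakhmanov, \emph{Families of equilibrium measures in an external field on the real axis}, Sb. Math., 190 (1999).

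\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly and R.~A. Meyer, \emph{The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842, 2026.

\bibitem{Diouane} Y.~Diouane, S.~G\"urol, O.~Mouhtal and D.~Orban, \emph{Deflation-based spectral preconditioning for the conjugate gradient method on perturbed systems}, arXiv:2610.28808, 2026.

\bibitem{DH} J.~Dunagan and N.~J.~A. Harvey, \emph{Iteratively constructing preconditioners via the conjugate gradient method}, STOC, 2007.

\bibitem{GaoG} W.~Gao and D.~Goldfarb, \emph{Block BFGS methods}, SIAM J. Optim., 28 (2018).

\bibitem{GG} R.~M. Gower and J.~Gondzio, \emph{Action constrained quasi-Newton methods}, arXiv:1412.8045, 2014.

\bibitem{GR} R.~M. Gower and P.~Richt\'arik, \emph{Randomized quasi-Newton updates are linearly convergent matrix inversion algorithms}, SIAM J. Matrix Anal. Appl., 38 (2017).

\bibitem{GST} S.~Gratton, A.~Sartenaer and J.~Tshimanga, \emph{On a class of limited memory preconditioners for large scale linear systems with multiple right-hand sides}, SIAM J. Optim., 21 (2011).

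\bibitem{Greenbaum} A.~Greenbaum, \emph{Comparison of splittings used with the conjugate gradient algorithm}, Numer. Math., 33 (1979).

\bibitem{HS} M.~R. Hestenes and E.~Stiefel, \emph{Methods of conjugate gradients for solving linear systems}, J. Res. Nat. Bur. Standards, 49 (1952).

\bibitem{JJM} Q.~Jin, R.~Jiang and A.~Mokhtari, \emph{Non-asymptotic global convergence rates of BFGS with exact line search}, arXiv:2404.01267, 2024.

\bibitem{Kaporin} I.~E. Kaporin, \emph{New convergence results and preconditioning strategies for the conjugate gradient method}, Numer. Linear Algebra Appl., 1 (1994).

\bibitem{KS} R.~Killip and B.~Simon, \emph{Sum rules for Jacobi matrices and their applications to spectral theory}, Ann. of Math., 158 (2003).

\bibitem{Mandel} J.~Mandel, \emph{Balancing domain decomposition}, Comm. Numer. Methods Engrg., 9 (1993).

\bibitem{MN} J.~L. Morales and J.~Nocedal, \emph{Automatic preconditioning by limited memory quasi-Newton updating}, SIAM J. Optim., 10 (2000).

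\bibitem{Muirhead} R.~J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}, Wiley, 1982.

\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{Parks} M.~L. Parks, E.~de Sturler, G.~Mackey, D.~D. Johnson and S.~Maiti, \emph{Recycling Krylov subspaces for sequences of linear systems}, SIAM J. Sci. Comput., 28 (2006).

\bibitem{RN} A.~Rodomanov and Yu.~Nesterov, \emph{New results on superlinear convergence of classical quasi-Newton methods}, J. Optim. Theory Appl., 188 (2021).

\bibitem{Schnabel} R.~B. Schnabel, \emph{Quasi-Newton methods using multiple secant equations}, Report CU-CS-247-83, University of Colorado, 1983.

\bibitem{Vladu} A.~Vladu, \emph{Interior point methods with a gradient oracle}, STOC, 2023; arXiv:2304.04550.

\bibitem{Winther} R.~Winther, \emph{Some superlinear convergence results for the conjugate gradient method}, SIAM J. Numer. Anal., 17 (1980).

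\end{thebibliography}

\section{Appendix: Two Wishart estimates}

Let $\mathcal W_s(\nu)$ be the law of $\Gamma\Gamma^T$, where $\Gamma\in\R^{s\times\nu}$ has independent standard normal entries and $\nu\geq s$. We use the following facts about $W\sim\mathcal W_s(\nu)$~\cite[Section 3.2]{Muirhead}.
\begin{itemize}
\item The law is invariant under orthogonal conjugation.
\item If the first coordinate is split off, then $W_{11}\sim\chi^2_\nu$, the vector $W_{21}/\sqrt{W_{11}}$ is standard normal, and the Schur complement of $W_{11}$ has law $\mathcal W_{s-1}(\nu-1)$. These three are independent.
\item For fixed $r\neq0$, we have $\norm{r}^2/(r^TW^{-1}r)\sim\chi^2_{\nu-s+1}$.
\end{itemize}
We also use $\E(1/\chi^2_l)=1/(l-2)$ for $l>2$.

\begin{lemma}\label{lem:wishart}
Let $s\geq5$, $\nu\geq s+2$ and $A=W/\nu$, where $W\sim\mathcal W_s(\nu)$.
\begin{enumerate}
\item[(a)] $\E D(A,I)\leq4s\sqrt{s/\nu}$.
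\item[(b)] Let $1\leq h\leq s-4$. The probability that a deterministic solver returns an $\epsilon$-solution of $Ad=e_1$ with fewer than $h$ products is at most
\[ \frac1{2\log(1/\epsilon)}\sum_{j=0}^{h-1}\log\frac{\nu-j}{s-j-4}. \]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use $|\log\lambda|\leq|\lambda-1|+(\lambda-1-\log\lambda)$. Since $\E\norm{A-I}_F^2=s(s+1)/\nu$, the first terms contribute at most $\sqrt2\,s\sqrt{s/\nu}$. The second terms contribute $-\E\log\det A$, and $\det W$ is a product of variables $\chi^2_{\nu-j}$ with $0\leq j<s$. By Jensen's inequality,
\[ -\E\log\det A\leq\sum_{j=0}^{s-1}\log\frac{\nu}{\nu-j-2}\leq\nu\int_0^{(s+2)/\nu}\log\frac1{1-t}\,dt\leq\frac{(s+2)^2}\nu\leq2s\sqrt{s/\nu}. \]

(b) By scaling we may work with $W$. Cut the solver off after $h-1$ products, and treat its output, if there is one, as a further query. After orthogonalizing and padding, we may assume that there are exactly $h$ orthonormal queries $x_1,\ldots,x_h$, and that their span contains the output. With $X=[x_1,\ldots,x_j]$, put
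\[ W_j=W-WX(X^TWX)^{-1}X^TW,\qquad r_j=e_1-WX(X^TWX)^{-1}X^Te_1 . \]
Both are supported on the orthogonal complement of the first $j$ queries, and $r_j$ is determined by the first $j$ answers. Given those answers, $W_j$ has law $\mathcal W_{s-j}(\nu-j)$ on that complement. This follows by induction from the first two facts, since learning $Wx_{j+1}$ is equivalent to learning $W_jx_{j+1}$.

The squared $W$-distance from the solution to the span of the first $j$ queries is
\[ \mathcal E_j=r_j^TW^{-1}r_j=r_j^TW_j^{-1}r_j, \]
where $W_j$ is inverted on its support. By the third fact $\norm{r_j}^2/\mathcal E_j\sim\chi^2_{\nu-s+1}$ for every $j$. Hence
\begin{equation}\label{eq:energy}
\E\log(\mathcal E_0/\mathcal E_h)=\E\log(\norm{r_0}^2/\norm{r_h}^2).
\end{equation}

Condition on the first $j$ answers. Let $x=x_{j+1}$ and $l=s-j-1$, and let $\alpha$ be the angle between $r_j$ and $x$. We have $r_{j+1}=r_j-W_jx\,(x^Tr_j)/(x^TW_jx)$. By the second fact,
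\[ \frac{\norm{r_{j+1}}^2}{\norm{r_j}^2}=\sin^2\alpha+Y\cos^2\alpha-2\zeta\sqrt Y\sin\alpha\cos\alpha=(\sin^2\alpha+Y\cos^2\alpha)(1-c\,\zeta). \]
Here $Y$ is a ratio of independent variables $\chi^2_l/\chi^2_{\nu-j}$, and $\zeta$ is one coordinate of an independent uniform unit vector in $\R^l$. The number $c\in[-1,1]$ depends only on $Y$ and $\alpha$. In particular $r_{j+1}\neq0$ almost surely.

By concavity of the logarithm and Jensen's inequality,
\[ \E\log(\sin^2\alpha+Y\cos^2\alpha)\geq\cos^2\alpha\ \E\log Y\geq\cos^2\alpha\,\log\frac{l-2}{\nu-j}\geq\log\frac{l-2}{\nu-j}. \]
Since $\zeta$ is symmetric,
\[ \E\log(1-c\,\zeta)=\tfrac12\E\log(1-c^2\zeta^2)\geq\E\log(1-\zeta^2)\geq-\log\E\frac1{1-\zeta^2}=\log\frac{l-3}{l-2}. \]
Adding these shows that the $j$th step contributes at most $\log\frac{\nu-j}{s-j-4}$ to~\eqref{eq:energy}.

The variable $\log(\mathcal E_0/\mathcal E_h)$ is nonnegative, and it is at least $2\log(1/\epsilon)$ when the output is an $\epsilon$-solution. Markov's inequality completes the proof.
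\end{proof}

\end{document}
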